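# On second-order necessary boundary conditions in infinite horizon control problems with free right end

Claude

*Autonomous unpublished manuscript*

**Abstract.** D. V. Khlopin proved that a strongly optimal control has an adjoint variable which is a limit of adjoint variables vanishing at later and later times. We strengthen this theorem. Under the same assumptions, the limit is a Fréchet normal to every finite-time attainable set of state–payoff pairs. For twice continuously differentiable data we also obtain a second-order boundary condition at infinity, expressed through matrix adjoint variables that vanish at the same times.

The main result, for such data, extends the second-order condition to weakly uniformly overtaking optimal controls, with no assumption on asymptotic behaviour, normality or controllability. The condition then holds up to index $\max\{d-\lambda^0,0\}$, where $d$ is the corank of the linearized system and $\lambda^0\in\{0,1\}$ is the multiplier of the payoff. This bound is attained for every $d\ge1$ and both values of $\lambda^0$.

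*Keywords:* infinite horizon problem, strongly optimal control, overtaking optimality, Pontryagin maximum principle, boundary condition at infinity, second variation, index.

## § 1. Definitions and notation

Let $\mathbb T=[0,\infty)$ and $\mathbb X=\mathbb R^m$. We study the maximization, as $T\to\infty$, of

$$J[u](T)=\int_0^T g(t,x(t),u(t))\,dt$$

subject to

$$\dot x=f(t,x,u),\qquad x(0)=x_*,\qquad u(t)\in U(t).$$

The sets $U(t)$ lie in a finite-dimensional space. The set $\mathfrak U$ of admissible controls consists of the locally bounded Borel selectors of $U$, and $x^u$ is the trajectory of $u$. The assumptions of [1] are in force throughout.

**(H1)** The map $U$ is compact-valued and locally integrally bounded, with Borel graph. The maps $f,g,f_x,g_x$ are Carathéodory, locally Lipschitz in $x$, and integrally bounded on compact sets. For some continuous $M$ we have $|f(t,x,u)|\le M(t)(1+|x|)$ whenever $u\in U(t)$.

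Fix $u^0\in\mathfrak U$ with trajectory $x^0$, and a sequence $\tau$ of times $\tau_n\uparrow\infty$. Put $\Delta J[u]=J[u]-J[u^0]$. Following [1, 2, 7], we call $u^0$

- *$\tau$-strongly optimal* if $\Delta J[u](\tau_n)\le0$ for all $u$ and $n$;
- *$\tau$-optimal* if $\sup_u\Delta J[u](\tau_n)\to0$;
- *overtaking optimal* if $\limsup_{T\to\infty}\Delta J[u](T)\le0$ for every $u$, and *weakly overtaking optimal* if this holds with $\liminf$.

A control is *weakly uniformly overtaking optimal* if it is $\tau$-optimal for some $\tau$. It is *uniformly overtaking optimal* if it is $\tau$-optimal for every $\tau$.

Statements of second order need one more assumption.

**(H2)** The derivatives $f_{xx},g_{xx}$ exist, are Carathéodory, and are integrally bounded on compact sets. A locally bounded Borel map $\omega(t,w)\in U(t)$, defined for $w\in\mathbb R^l$, $|w|\le1$, is given, with $\omega(t,0)=u^0(t)$. For almost all $t$ the map $(x,w)\mapsto(f,g)(t,x,\omega(t,w))$ is $C^2$, and its derivatives up to order two are integrally bounded on compact sets.

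The map $\omega$ specifies the smooth variations in use. They may run through the interior of $U(t)$, along a face, or along a smooth part of the boundary. The choice $\omega(t,w)\equiv u^0(t)$ is allowed at any time. Derivatives in $w$ always refer to the composition with $\omega$.

Let $x_\xi$ be the solution generated by $u^0$ from the initial point $x_*+\xi$. Set

$$A(t)=\frac{\partial x_\xi(t)}{\partial\xi}\Big|_{\xi=0},\qquad W(\xi,T)=\int_0^Tg(t,x_\xi(t),u^0(t))\,dt-J[u^0](T).$$

The map $\Phi_t(\xi,\eta)=(x_\xi(t),\eta+W(\xi,t))$ is a diffeomorphism of $\mathbb X\times\mathbb R$, of class $C^2$ under (H2). By variation of constants, $z_u(t)=\Phi_t^{-1}(x^u(t),\Delta J[u](t))$ solves $\dot z=F(t,z,u(t))$, $z(0)=0$, where for $z=(\xi,\eta)$

$$F(t,z,u)=\Phi_t'(z)^{-1}\big[(f,g)(t,x_\xi(t),u)-(f,g)(t,x_\xi(t),u^0(t))\big].$$

If $u=u^0$ after some time $T$, then $z_u$ is constant after $T$. We denote this constant by $z(u)=(y(u),\eta(u))$. Thus

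$$\Delta J[u](\theta)=\eta(u)+W(y(u),\theta),\qquad\theta\ge T.\tag{1.1}$$

Under (H2), let $\mathcal V$ be the space of bounded Borel functions $v:\mathbb T\to\mathbb R^l$ with bounded support, equipped with the $L^2$ norm. If $\sup|v|\le1$, put $u_v(t)=\omega(t,v(t))$. Let $\bar x$ solve the linearized system

$$\dot{\bar x}=f_x\bar x+f_wv,\qquad\bar x(0)=0.$$

Beyond the support of $v$ we have $\bar x(t)=A(t)Dv$, where

$$Dv=\int_0^\infty A^{-1}f_wv\,dt=\frac d{ds}y(u_{sv})\Big|_{s=0}.$$

The number $d=m-\dim D\mathcal V$ is the *corank*. It is zero exactly when the linearized system is controllable on some interval $[0,T]$. We write $Q[h]$ for the value of a quadratic form $Q$ at $h$.

## § 2. Relations of the maximum principle

Put $H(t,x,u,\lambda,\psi)=\psi f(t,x,u)+\lambda g(t,x,u)$. The Pontryagin maximum principle consists of the relations

$$-\dot\psi(t)=H_x(t,x^0(t),u^0(t),\lambda,\psi(t)),\tag{2.1a}$$

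$$H(t,x^0(t),u^0(t),\lambda,\psi(t))=\max_{u\in U(t)}H(t,x^0(t),u,\lambda,\psi(t))\quad\text{a.e.},\tag{2.1b}$$

$$\lambda=1,\qquad\text{or}\qquad\lambda=0,\ |\psi(0)|=1.\tag{2.1c}$$

Halkin [8] proved their necessity on an infinite horizon, with no boundary condition at infinity. Seierstad [9] proposed to select limits of adjoint variables that vanish at distant times.

Khlopin showed that such a condition is necessary for strongly optimal controls [1, Theorem 1]. Allowing perturbed trajectories $x_{\xi_n}$, he proved it for $\tau$-optimal controls [2, 3], and for overtaking optimal controls when $W_\xi$ is bounded uniformly in time [4]. For weakly overtaking optimal controls he obtained a convexified condition with no asymptotic assumptions [5]. Under suitable asymptotic assumptions the adjoint variable is given by the Cauchy-type formula of Aseev, Kryazhimskii and Veliov; see [6, 10, 11]. All these conditions are of first order.

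Second-order conditions for infinite horizon variational problems were studied by Blot and Hayek [12]. For scalar quadratic functionals, a condition at a singular endpoint goes back to Morse and Leighton [13]. We seek a second-order condition for the very multiplier that satisfies Seierstad's condition. To state it, we add the matrix adjoint equation of Gabasov and Kirillova [14].

A *$\tau$-vanishing sequence* consists of a subsequence $\tau'\subset\tau$, points $\xi_n\to0$, numbers $\lambda^n>0$, and the solutions $\psi^n,\Psi^n$ of

$$-\dot\psi^n=H_x,\qquad-\dot\Psi^n=f_x^\top\Psi^n+\Psi^nf_x+H_{xx},\qquad\psi^n(\tau_n')=0,\quad\Psi^n(\tau_n')=0.\tag{2.2}$$

The derivatives are evaluated at $(t,x_{\xi_n}(t),u^0(t),\lambda^n,\psi^n(t))$. We require that $W(\xi_n,\tau'_n)\to0$, and that $(\lambda^n,\psi^n)$ converge uniformly on compact sets to a solution $(\lambda^0,\psi^0)$ of (2.1a)–(2.1c). If (H2) is not assumed, $\Psi^n$ is omitted.

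The sequence is *strict* if $\xi_n=0$ and each $(\lambda^n,\psi^n)$ satisfies (2.1b) on $[0,\tau_n']$. In these terms, the theorem of [1] asserts that a strict vanishing sequence exists, and those of [2–4] give a vanishing sequence.

Assume (H2). Let $H''$ be the Hessian of $H$ in $(x,w)$ along $(x^0,u^0,\lambda^0,\psi^0)$. Define quadratic forms on $\mathcal V$ by

$$\Omega(v)=\int_0^\infty\big(H''[(\bar x,v)]-H_{xx}[A(t)Dv]\big)\,dt,\qquad\Omega_n(v)=\Omega(v)+\Psi^n(0)[Dv].$$

The integrand vanishes beyond the support of $v$. The matrices $\Psi^n(0)$ may be unbounded.

A vanishing sequence has *index at most $\kappa$* if the following holds: for every finite-dimensional $E\subset\mathcal V$, every $c>0$ and all large $n$,

$$\Omega_n(v)\le c\|v\|^2\quad\text{on a subspace of }E\text{ of codimension at most }\kappa.$$

Its *index* is the least such $\kappa$. In particular, index zero gives the boundary condition

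$$\limsup_{n\to\infty}\Psi^n(0)[Dv]\le-\Omega(v)\qquad\text{for all }v\in\mathcal V.\tag{2.3}$$

We record some identities. For a solution of (2.1a), the Cauchy formula reads $(\psi(t),\lambda)\Phi_t'(0)=(\psi(0),\lambda)$. Consequently

$$(\psi(0),\lambda)F(t,0,u)=H(t,x^0(t),u,\lambda,\psi(t))-H(t,x^0(t),u^0(t),\lambda,\psi(t)).\tag{2.4}$$

Next, let $x(\cdot;s)$ be generated by $u_{sv}$ from $x_*+s\xi$. Integration by parts and (2.1a) give, at $s=0$,

$$\frac{d^2}{ds^2}\Big(\psi^0(T)x(T;s)+\lambda^0\int_0^Tg\,dt\Big)=\int_0^TH''[(\partial_sx,v)]\,dt.$$

Use this once with $\xi=0$ and once with $v=0$, and apply the chain rule to $\Phi_T(z(u_{sv}))$. This yields

$$\Omega(v)=(\psi^0(0),\lambda^0)\,z''[v],\qquad\text{where }z''[v]=\frac{d^2}{ds^2}z(u_{sv})\Big|_{s=0}.\tag{2.5}$$

The same computations along $x_{\xi_n}$, with $v=0$ and $T=\tau'_n$, give

$$\psi^n(0)=\lambda^nW_\xi(\xi_n,\tau_n'),\qquad\Psi^n(0)=\lambda^nW_{\xi\xi}(\xi_n,\tau_n').\tag{2.6}$$

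**Theorem 1.** *Let (H1) hold and let $u^0$ be $\tau$-strongly optimal. Then a strict $\tau$-vanishing sequence exists, and every such sequence has the following properties.*

*1) For all $T,\varepsilon>0$ there is $\delta>0$ such that*

$$\psi^0(T)\Delta x+\lambda^0\Delta J[u](T)\le\varepsilon\big(|\Delta x|+|\Delta J[u](T)|\big)\tag{2.7}$$

*for every $u\in\mathfrak U$ for which $\Delta x=x^u(T)-x^0(T)$ satisfies $|\Delta x|\le\delta$.*

*2) Under (H2), its index is zero.*

**Proof.** Existence is obtained as in [1]. The maximum principle with free right end on $[0,\tau_n]$ gives pairs $(\lambda^n,\psi^n)$ with $\lambda^n>0$ and $\psi^n(\tau_n)=0$. One normalizes $(\psi^n(0),\lambda^n)$, takes a convergent subsequence, and passes to the limit in (2.1a), (2.1b). A constant factor then ensures (2.1c).

1) Fix $n$ such that $\tau_n'>T$ and $|(\psi^n(T),\lambda^n)-(\psi^0(T),\lambda^0)|\le\varepsilon/2$. Let $V(x)$ be the payoff of $u^0$ on $[T,\tau_n']$, starting from the state $x$ at time $T$. This function is $C^1$, and $\lambda^nV'(x^0(T))=\psi^n(T)$. Apply strong optimality to the control equal to $u$ before $T$ and to $u^0$ afterwards:

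$$\Delta J[u](T)+V(x^0(T)+\Delta x)-V(x^0(T))\le0.$$

Hence $\psi^n(T)\Delta x+\lambda^n\Delta J[u](T)\le\varepsilon|\Delta x|/2$ whenever $|\Delta x|\le\delta$, with $\delta$ independent of $u$. The choice of $n$ gives (2.7).

2) Let $E\subset\mathcal V$ be finite-dimensional. For large $n$, by (1.1), the function $v\mapsto\eta(u_v)+W(y(u_v),\tau'_n)$ has a local maximum on $E$ at zero. Its Hessian is nonpositive, so (2.6) gives

$$(\psi^n(0),\lambda^n)z''[v]+\Psi^n(0)[Dv]\le0,\qquad v\in E.$$

By (2.5), the first term tends to $\Omega(v)$ uniformly on the unit sphere of $E$. $\square$

Inequality (2.7) says that $(\psi^0(T),\lambda^0)$ is a Fréchet normal to the attainable set. Suppose that a family of controls changes the state and the payoff at time $T$ by $s^kh+o(s^k)$ as $s\downarrow0$. Then $(\psi^0(T),\lambda^0)h\le0$, whatever the order $k$ and the nature of the family. So a single vanishing multiplier satisfies all high-order conditions of this form; for their finite horizon theory see [15, 16].

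**Corollary 1.** *In Theorem 1, under (H2), the covector $\psi^0(\tau_n)A(\tau_n)$ vanishes on $D\mathcal V$ for all large $n$. If $d=0$, then $\lambda^0=1$ and $\psi^0(\tau_n)=0$ for all large $n$.*

**Proof.** Choose a finite-dimensional $E$ with $DE=D\mathcal V$. For large $n$, stationarity of $v\mapsto\eta(u_v)+W(y(u_v),\tau_n)$ on $E$ shows that the restriction of $W_\xi(0,\tau_n)$ to $D\mathcal V$ does not depend on $n$. By (2.6), the covector $\psi^0(0)-\lambda^0W_\xi(0,\tau_n)=\psi^0(\tau_n)A(\tau_n)$ vanishes there. If $d=0$, nontriviality excludes $\lambda^0=0$. $\square$

## § 3. The boundary condition without strong optimality

Now $u^0$ need not solve any truncated problem. Examples 2 and 3 below show that both assertions of Theorem 1 can then fail. The second one survives in the following form.

**Theorem 2.** *Let (H1), (H2) hold, and assume one of the following:*

*a) $u^0$ is $\tau$-optimal;*

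*b) $u^0$ is overtaking optimal, and the functions $W(\cdot,\tau_n)$ are equicontinuous on a neighbourhood of zero.*

*Then there is a $\tau$-vanishing sequence of index at most*

$$\max\{d-\lambda^0,\,0\}.$$

*If the matrices $\Psi^n(0)$ of this sequence are bounded, its index is zero.*

For problems satisfying (H1), (H2), this contains the boundary conditions of [2–4] and adds a second-order condition for the same multiplier. In particular, (2.3) holds when $d=0$, and also when $d=1$ and $\lambda^0=1$.

Index bounds in terms of the corank are known for problems with equality or endpoint constraints, from the work of Agrachev and Sarychev [17] and Arutyunov [18]. Arutyunov and Karamzin [19] sharpened them at abnormal points. Like Arutyunov, we use a penalty method. Here there is no terminal constraint, and the multipliers must be derivatives of the prescribed functions $W(\cdot,\tau_n)$, on which we have no bounds. To handle this we maximize a polar angle.

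Let $E$ be a finite-dimensional Euclidean space and

$$B=\{a=(v,\alpha)\in E\times\mathbb R^N_+:\ |a|\le a_0\}.$$

Denote by $e_i$ the unit vector of the coordinate $\alpha_i$. Call a map $z=(y,\eta):B\to\mathbb X\times\mathbb R$ *regular* if it is Lipschitz, is $C^2$ in $v$ for each $\alpha$, and for some $L$

$$z(0)=0,\qquad\|z_v(a)-z_v(0)\|\le L|a|,\qquad\lim_{a\to0}z_{vv}(a)=z_{vv}(0).$$

**Lemma 1.** *Let $z$ be regular, $D=y_v(0)$ and $d=m-\dim DE$. For each $\delta>0$ there is $\gamma>0$ with the following property. Suppose that $V\in C^2(\mathbb X)$, $V(0)=0$, and $\eta(a)+V(y(a))\le\gamma$ on $B$. Then there are $a\in B$ and $\xi\in\mathbb X$, with $|a|<a_0$ and $|\xi|+|V(\xi)|<\delta$, such that the quantities*

$$\lambda=(1+|V'(\xi)|^2)^{-1/2},\quad p=\lambda(V'(\xi),1),\quad Q=\lambda V''(\xi),\quad q(v)=p\,z_{vv}(0)[v]+Q[Dv]$$

*satisfy:*

1. *$\limsup_{t\downarrow0}p\,(z(a+te_i)-z(a))/t\le\delta$ for each $i$;*
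2. *$q(v)\le\delta|v|^2$ on a subspace of codimension at most $d$;*
3. *$q(v)\le\delta\lambda^{-2}|v|^2$ on a subspace of codimension at most $\max\{d-1,0\}$;*
4. *$q(v)\le\delta(1+\|Q\|)|v|^2$ on $E$.*

**Proof.** If $d\ge1$, let $e\in\mathbb X$ be a unit vector orthogonal to $DE$. If $d=0$, let $e=0$. We will choose first $\varepsilon\in(0,1)$ and then $\gamma$, both independently of $V$.

*Step 1: the auxiliary problem.* Put

$$\varphi(a,s)=\eta(a)+V(y(a)+se)-2\gamma,\qquad K=\{(a,s,h)\in B\times\mathbb R^2:\ h\le\varphi(a,s)\}.$$

The set $K$ is closed. Since $\varphi(a,0)\le-\gamma$, it has no point with $s=0$, $h\ge0$. The polar coordinates

$$s=r\sin\vartheta,\qquad h=-r\cos\vartheta,\qquad r>0,\quad|\vartheta|<\pi,$$

are therefore smooth near $K$. We maximize over $K$ the function

$$G=\vartheta-\varepsilon\ln\rho,\qquad\rho=r+|a|^2.$$

The point $(0,0,-2\gamma)$ lies in $K$. Every point of $K$ where $G$ is at least as large satisfies

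$$\rho\le2\gamma\exp(\pi/\varepsilon).\tag{3.1}$$

Hence the maximum is attained at some $(a,s,h)$ satisfying (3.1). For small $\gamma$ we have $|a|<a_0$. Put $\xi=y(a)+se$.

The gradient $(G_s,G_h)$ has angular component $1/r$, so it is nonzero. Hence $h=\varphi(a,s)$. By (3.1), the quantities $a$, $\xi$ and $V(\xi)=h+2\gamma-\eta(a)$ tend to zero with $\gamma$, uniformly in $V$.

*Step 2: first-order conditions.* Put $\mu=G_h$. Since $h$ may be decreased, $\mu\ge0$. The function $\Gamma(a',s')=G(a',s',\varphi(a',s'))$ is maximal at $(a,s)$, so $G_s=-\mu\varphi_s$ and $G_v=-\mu\varphi_v$.

Let $\nu=(1+\varphi_s^2)^{1/2}$. Then $\nu\le1/\lambda$, and $\mu\nu=|(G_s,G_h)|\ge1/r$. Together with $|G_a|=2\varepsilon|a|/\rho$, this gives

$$\mu>0,\qquad\lambda/\mu\le r,\qquad|\varphi_v|\le|G_a|/\mu\le2\varepsilon\nu|a|.\tag{3.2}$$

Since $z$ is Lipschitz, for $t\downarrow0$ we have

$$0\ge\Gamma(a+te_i,s)-\Gamma(a,s)=tG_{\alpha_i}+\frac\mu\lambda\,p\,(z(a+te_i)-z(a))+o(t).$$

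By (3.2), the upper limit in assertion 1 is at most $2\varepsilon|a|$.

*Step 3: the second-order condition.* Take $(w,\sigma)\in E\times\mathbb R$ and put $\chi=\varphi_vw+\varphi_s\sigma$. Dots denote derivatives along the straight line in the variables $(v,s,h)$ with direction $(w,\sigma,\chi)$. Maximality of $\Gamma$ gives $\dot G=0$ and

$$p\,z_{vv}(a)[w]+Q[y_v(a)w+\sigma e]\le-\frac\lambda\mu\ddot G.$$

Along a straight line,

$$\ddot r=r\dot\vartheta^2,\qquad r\ddot\vartheta=-2\dot r\dot\vartheta,\qquad\dot r^2+r^2\dot\vartheta^2=\sigma^2+\chi^2.$$

Also $|\dot\rho-\dot r|\le2|a||w|$ and $\ddot\rho=r\dot\vartheta^2+2|w|^2$. The equality $\dot G=0$ means that $\dot\vartheta=\varepsilon\dot\rho/\rho$. Therefore

$$\begin{aligned}-r\ddot G&=2\dot r\dot\vartheta+\frac{\varepsilon r\ddot\rho}{\rho}-\frac{\varepsilon r\dot\rho^2}{\rho^2}\le\frac\varepsilon\rho\big(2\dot r\dot\rho+r^2\dot\vartheta^2+2r|w|^2\big)\\&\le\frac\varepsilon\rho\big(4\dot r^2+r^2\dot\vartheta^2+2(|a|^2+r)|w|^2\big).\end{aligned}$$

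Using $\lambda/\mu\le r$, we obtain for all $(w,\sigma)$

$$p\,z_{vv}(a)[w]+Q[y_v(a)w+\sigma e]\le\varepsilon\Big(2|w|^2+\frac{4(\sigma^2+\chi^2)}\rho\Big).\tag{3.3}$$

*Step 4: choice of directions.* Since $Q$ may be arbitrarily large, we make its argument exactly $Dv$. Let $\Pi$ be the orthogonal projection onto $DE$, and let $R:DE\to E$ be a right inverse of $D$. For small $a$ the operator

$$S=\big(\mathrm{Id}+R(\Pi y_v(a)-D)\big)^{-1}$$

exists, has norm at most $2$, and satisfies $\Pi y_v(a)S=D$. It tends to the identity as $a\to0$.

Let $E'=\{v\in E:\ y_v(a)Sv\in DE+\mathbb Re\}$. Its codimension is at most $\max\{d-1,0\}$. For $v\in E'$ take $w=Sv$ and $\sigma=-\langle e,y_v(a)w\rangle$. Since $e\perp DE$, regularity and (3.2) give

$$y_v(a)w+\sigma e=Dv,\qquad|\sigma|\le L|a||w|,\qquad|\chi|\le(2+L)\nu|a||w|.$$

As $|a|^2\le\rho$, the right side of (3.3) is at most $C\varepsilon\nu^2|v|^2$, where $C\ge18$ depends only on $L$.

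If $d=0$, then $\nu=1$ and $E'=E$. If $d\ge1$, the additional linear condition $\chi=0$ defines a subspace of codimension at most $d$ in $E$, on which the right side is at most $C\varepsilon|v|^2$.

Choose $\varepsilon$ with $C\varepsilon\le\delta/2$. For small $\gamma$,

$$|z_{vv}(a)[Sv]-z_{vv}(0)[v]|\le\delta|v|^2/2.$$

Since $|p|=1$ and $1\le\nu\le1/\lambda$, assertions 2 and 3 follow.

For assertion 4, take any $w\in E$ and put $\sigma=-\varphi_s\,(\varphi_vw)/\nu^2$. By (3.2),

$$\sigma^2+\chi^2=(\varphi_vw)^2/\nu^2\le4|a|^2|w|^2.$$

So the right side of (3.3) is at most $18\varepsilon|w|^2$, while $|y_v(a)w+\sigma e-Dw|\le(L+2)|a||w|$. Decreasing $\gamma$ once more gives assertions 1 and 4. $\square$

We apply this lemma to a combination of smooth and needle variations. Let $\mathcal N\subset\mathbb X\times\mathbb R$ be the union, over $u\in\mathfrak U$, of the essential ranges of the functions $t\mapsto F(t,0,u(t))$.

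**Lemma 2.** *Assume (H1), (H2). Let $E\subset\mathcal V$ be finite-dimensional, let $b_1,\dots,b_N\in\mathcal N$, and let $\delta>0$. For all small $a_0$ there are admissible controls $u_a$, $a\in B$, equal to $u^0$ after a common time, such that $u_{(v,0)}=u_v$ a.e., the map $z(a)=z(u_a)$ is regular, and*

$$|z(a+te_i)-z(a)-tb_i|\le\delta t\qquad\text{whenever }t\ge0\text{ and }a,\,a+te_i\in B.$$

**Proof.** Choose $u_i\in\mathfrak U$ and bounded Borel sets $M_i$ of positive measure on which $|F(\cdot,0,u_i(\cdot))-b_i|\le\delta/2$. Let $[0,T]$ contain these sets and the supports of all $v\in E$. Take the integrable majorants from (H1), (H2) for a compact neighbourhood of $x^0([0,T])$ and the control values involved. After shrinking the sets $M_i$, we may assume that they are disjoint and that these majorants are bounded on them.

Let $M_i(\alpha_i)$ be the initial part of $M_i$ of measure $\alpha_i$. Put $u_a=u_i$ on $M_i(\alpha_i)$ and $u_a=u_v$ elsewhere. Since $E$ is finite-dimensional, $\sup|v|=O(\|v\|)$, so $u_a$ is defined for small $a_0$.

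By Gronwall's inequality, the state and the payoff on $[0,T]$ are Lipschitz in $a$. For fixed $\alpha$ they are $C^2$ in $v$. The coefficients of the first variational equation in $v$ differ from those at $a=0$ by $O(|a|)$ in $L^1$. Indeed, off the needles this follows from (H2), while the needles have measure $O(|a|)$ and the coefficients are bounded on them. The coefficients of the second variational equation converge in $L^1$ as $a\to0$, by dominated convergence. Composing with $\Phi_T^{-1}$, we see that $z$ is regular.

Let $a'=a+te_i$. Then

$$\begin{aligned}z(a')-z(a)={}&\int_0^T\big[F(s,z_{u_{a'}},u_{a'})-F(s,z_{u_{a'}},u_a)\big]ds\\&+\int_0^T\big[F(s,z_{u_{a'}},u_a)-F(s,z_{u_a},u_a)\big]ds.\end{aligned}$$

The first integrand is supported on a subset of $M_i$ of measure $t$, where it equals $F(s,0,u_i(s))+O(a_0)$.

The Lipschitz constant of $F(s,\cdot,u_a(s))$ near zero is bounded on the needles. Elsewhere it is at most $|v(s)|$ times a fixed integrable function. Its integral is thus $O(a_0)$. Since $z_{u_{a'}}-z_{u_a}=O(t)$ uniformly on $[0,T]$, the second integral is $O(a_0t)$. The required estimate follows for small $a_0$. $\square$

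**Proof of Theorem 2.** Choose a dense sequence $(b_i)$ in $\mathcal N$. Choose increasing finite-dimensional spaces $E_n\subset\mathcal V$ such that $DE_1=D\mathcal V$ and $\bigcup E_n$ contains all step functions in $\mathcal V$ with rational break points.

For each $n$, apply Lemma 2 to $E_n$ and $b_1,\dots,b_n$, and then Lemma 1 to the resulting map, both with $\delta=1/n$. This gives a family $(u_a)_{a\in B}$ and a number $\gamma_n$. We claim that

$$\limsup_{k\to\infty}\ \max_{a\in B}\Delta J[u_a](\tau_k)\le0.$$

In case a) this is immediate. In case b), take $a_0$ so small that $y(B)$ lies in the neighbourhood of equicontinuity. By (1.1), the functions $a\mapsto\Delta J[u_a](\tau_k)$ are then equicontinuous on the compact set $B$. Their pointwise upper limit is nonpositive, which proves the claim.

We may therefore choose a term $\tau_n'>\tau'_{n-1}$ of $\tau$ for which $V=W(\cdot,\tau_n')$ satisfies the hypothesis of Lemma 1. The lemma gives $\xi_n,\lambda^n,p^n,Q_n,q_n$, with $\xi_n\to0$ and $W(\xi_n,\tau_n')\to0$. By (2.6), the solutions of (2.2) satisfy

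$$(\psi^n(0),\lambda^n)=p^n,\qquad\Psi^n(0)=Q_n.$$

Pass to a subsequence along which the unit vectors $p^n$ converge to some $p^0$. By continuous dependence, $(\lambda^n,\psi^n)$ converges uniformly on compact sets to a nontrivial solution $(\lambda^0,\psi^0)$ of (2.1a).

Assertion 1 of Lemma 1 and Lemma 2 give $p^nb_i\le2/n$ for $i\le n$. Hence $p^0b\le0$ for all $b\in\mathcal N$. For every $u\in\mathfrak U$ it follows that $p^0F(t,0,u(t))\le0$ a.e. Take a countable family of selectors whose values are dense in $U(t)$ for almost all $t$. For each $j\in\mathbb N$, make them admissible by substituting $u^0(t)$ wherever their norm exceeds $j$. Applying (2.4) to this countable family gives (2.1b).

It remains to estimate the index. Use assertion 2 of Lemma 1 if $\lambda^0=0$, assertion 3 if $\lambda^0>0$, and assertion 4 if the $Q_n$ are bounded. With $\kappa=d$, $\max\{d-1,0\}$ and $0$ respectively, we obtain numbers $c_n\to0$ and subspaces $E_n'\subset E_n$ of codimension at most $\kappa$ such that

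$$q_n(v)=p^nz''[v]+Q_n[Dv]\le c_n\|v\|^2\qquad\text{on }E_n'.$$

Let $E\subset\mathcal V$ be finite-dimensional and let $c>0$. Approximate a basis of $E$ almost everywhere by uniformly bounded functions from $\bigcup E_n$ supported in a common interval. The operator $D$, the scalar product and the bilinear form of $\Omega$ are continuous under this convergence. Adding small elements of $E_1$, we can keep the values of $D$ unchanged. We obtain a linear map $\iota:E\to E_N$, for some $N$, such that

$$D\iota v=Dv,\qquad\|\iota v\|\le2\|v\|,\qquad|\Omega(\iota v)-\Omega(v)|\le\tfrac c2\|v\|^2.$$

For $n\ge N$, the subspace $\iota^{-1}(E_n')$ has codimension at most $\kappa$ in $E$. On it, by (2.5),

$$\Omega_n(v)\le\tfrac c2\|v\|^2+q_n(\iota v)+(p^0-p^n)z''[\iota v]\le\big(\tfrac c2+o(1)\big)\|v\|^2.$$

So the index is at most $\kappa$. Finally, if $\lambda^0>0$, divide all multipliers by $\lambda^0$. This gives (2.1c) and does not change the index. $\square$

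For weakly overtaking optimal controls, the same argument applies after averaging over horizons. It gives the second-order condition on $\ker D$, where the boundary term is absent.

**Corollary 2.** *Let (H1), (H2) hold and let $u^0$ be weakly overtaking optimal. Then (2.1a)–(2.1c) has a solution such that*

$$(\psi^0(0),\lambda^0)=\lim_{n\to\infty}\lambda^n(I_n,1),\qquad\lambda^n>0,\quad I_n\in\operatorname{co}\{W_\xi(\xi_n,\theta):\theta\ge n\},\quad\xi_n\to0,$$

*and every subspace of $\ker D$ on which $\Omega$ is positive definite has dimension at most $\max\{d-\lambda^0,0\}$.*

**Proof.** Consider step $n$ of the preceding proof. By compactness of $B$ and (1.1), there is a finite set $\Theta\subset[n,\infty)$ such that

$$\eta(a)+\min_{\theta\in\Theta}W(y(a),\theta)<\gamma_n/2\qquad\text{on }B.$$

For $\beta>0$ put

$$V(\xi)=-\frac1\beta\ln\Big(\frac1{|\Theta|}\sum_{\theta\in\Theta}e^{-\beta W(\xi,\theta)}\Big).$$

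Then $V(0)=0$ and $V\le\min_\Theta W+\beta^{-1}\ln|\Theta|$, so Lemma 1 applies for large $\beta$. The gradient of $V$ is a convex combination of the $W_\xi(\xi,\theta)$. Define $(\lambda^0,\psi^0)$ from the limit $p^0$ by (2.1a), and repeat the rest of the proof. The term $Q_n[Dv]$ vanishes on $\ker D$. $\square$

The first-order part of this corollary is of the type obtained in [5]. What it adds is the bound on $\Omega$.

## § 4. Explicit formulas for the adjoint variables

When the derivatives of $W$ converge, both adjoint variables can be written down, and the corank plays no role.

**Corollary 3.** *Under the assumptions of Theorem 2, suppose that the finite limits*

$$I_*=\lim_{n\to\infty}W_\xi(0,\tau_n),\qquad K_*=\lim_{n\to\infty,\ \xi\to0}W_{\xi\xi}(\xi,\tau_n)$$

*exist. Put $\lambda^0=1$ and*

$$\psi^0(T)=\big(I_*-W_\xi(0,T)\big)A^{-1}(T),$$

$$\Psi^0(T)=A^{-1}(T)^\top\Big(K_*-\int_0^TA^\top H_{xx}A\,dt\Big)A^{-1}(T).$$

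*Then (2.1a)–(2.1c) hold, and for all $T>0$ and $v\in\mathcal V$,*

$$\int_0^TH''[(\bar x,v)]\,dt+\Psi^0(T)[\bar x(T)]\le0.$$

**Proof.** Take the sequence from Theorem 2. For large $n$ the Hessians $W_{\xi\xi}(\cdot,\tau_n)$ are uniformly bounded near zero, so $W_\xi(\xi_n,\tau_n')\to I_*$. By (2.6), we have $\lambda^0=1$, $\psi^0(0)=I_*$ and $\Psi^n(0)\to K_*$. The index is therefore zero. Apply (2.3) to $\tilde v=v1_{[0,T]}$, for which $A(T)D\tilde v=\bar x(T)$. $\square$

The expression for $\psi^0$ is the known Cauchy-type formula [1, 3, 10]. The expression for $\Psi^0$ is its second-order counterpart.

## § 5. Examples

In all examples $x_*=0$, $u^0\equiv0$, $U(t)$ is the unit ball, and $\omega(t,w)=w$. We fix a smooth function $\phi$ that equals $0$ near $t=0$ and $1$ for $t\ge1$.

**Example 1: the new condition rejects a control that the earlier ones accept.** Let

$$\dot x=u,\qquad g=ce^{-t}x^2-e^tu^2,\qquad x,u\in\mathbb R.$$

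The pair $\lambda=1$, $\psi\equiv0$ satisfies the maximum principle and vanishes at every horizon. So the boundary conditions of [1–5] hold for every $c$. In the variable $s=1-e^{-t}$,

$$J[u](T)=\int_0^{1-e^{-T}}\big(cx^2-(dx/ds)^2\big)\,ds.$$

By Wirtinger's inequalities, $u^0$ is strongly optimal for $c\le\pi^2/4$. For $c\le\pi^2$ it is still optimal on every finite interval with both ends fixed, so no condition derived from fixed-end problems can reject it.

Here $d=0$ and $W(\xi,T)=c\xi^2(1-e^{-T})$. Every vanishing sequence has $\lambda^0=1$, $\psi^0=0$ and

$$\lim_{n\to\infty}\Omega_n(v)=2\int_0^1\big(c\bar x^2-(d\bar x/ds)^2\big)\,ds.$$

Take $\bar x=\sin(\frac\pi2\min\{s,s_0\})$ with $s_0<1$ close to $1$. For $c>\pi^2/4$ the limit is positive, so Theorem 2 shows that $u^0$ is not $\tau$-optimal for any $\tau$. In this example, (2.3) is both necessary and sufficient.

**Example 2: the bound in Theorem 2 is sharp.** Fix $d\ge1$ and $k\in\{1,2\}$, and let $l=2^d$. Define the $l\times l$ matrices

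$$P_i=\begin{pmatrix}1&0\\0&-1\end{pmatrix}^{\otimes(i-1)}\otimes\begin{pmatrix}0&1\\1&0\end{pmatrix}\otimes\begin{pmatrix}1&0\\0&1\end{pmatrix}^{\otimes(d-i)},\qquad i=1,\dots,d.$$

They form the standard Clifford system: they are symmetric, they anticommute, and $P_i^2=\mathrm{Id}$. So for $x_1\in\mathbb R^l$ the vectors $P_ix_1$ are orthogonal and have length $|x_1|$. Put $b(x_1)=\frac12(\langle P_ix_1,x_1\rangle)_{i=1}^d$ and consider in $\mathbb R^l\times\mathbb R^d$ the system

$$\dot x_1=u,\qquad\dot x_2=b'(x_1)u.$$

All admissible trajectories satisfy $x_2=b(x_1)$.

For $\delta>0$ and $\zeta\in\mathbb R^d$ define

$$\sigma=\sqrt{|\zeta|^2+\delta^2},\qquad R=\frac{\sigma^k|x_1|^2}{\sigma+|x_1|^2},\qquad N_\delta(x_1,\zeta)=\delta^{1-k}(\sigma^k+\varepsilon R)-\delta.$$

The constant $\varepsilon>0$ is chosen below. Let

$$S(t,x)=\phi(t)N_{1/t}(x_1,x_2-b(x_1)),\qquad g=S_t+S_xf.$$

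These data are smooth. For $T\ge1$ we have $J[u](T)=S(T,x^u(T))\le\varepsilon/T$ and $J[u^0](T)=0$. Hence $u^0$ is uniformly overtaking optimal. Moreover $W(\xi,T)=S(T,\xi)$. With $\bar v=\int v\,dt$, we have $Dv=(\bar v,0)$, so the corank is $d$. By (2.5), $\Omega(v)=2\psi_2^0(0)b(\bar v)$.

Take any vanishing sequence. Write $\xi_n=(x_1,x_2)$, $\zeta=x_2-b(x_1)$ and $\delta=1/\tau_n'$. By (2.6) and the chain rule,

$$\Omega_n(v)=\lambda^nN_\delta''(x_1,\zeta)\big[(\bar v,-b'(x_1)\bar v)\big]+2\big(\psi_2^0(0)-\psi_2^n(0)\big)b(\bar v).\tag{5.1}$$

The last term is $o(1)|\bar v|^2$.

To estimate the first term, let $|\bar v|=1$ and $q=|x_1|^2/\sigma$. Differentiate along the line with $\dot x_1=\bar v$, $\dot\zeta=-b'(x_1)\bar v$. Since $|\dot\zeta|\le|x_1|$,

$$\dot\sigma^2\le q\sigma,\qquad0\le\ddot\sigma=\frac{|\dot\zeta|^2-\dot\sigma^2}\sigma\le q.$$

Regard $R$ as a function of $\sigma$ and $\varkappa=|x_1|^2$, and note that $\dot\varkappa^2\le4q\sigma$ and $\ddot\varkappa=2$. Its partial derivatives of order $j=1,2$ are $O(\sigma^{k-j})$, and $R_\varkappa=\sigma^{k-1}(1+q)^{-2}\ge\sigma^{k-1}(1-2q)$. Hence, with an absolute constant $C$,

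$$\ddot R\ge\sigma^{k-1}(2-Cq).$$

We take $\varepsilon=1/C$.

If $x_1\ne0$, restrict $\bar v$ to the span of the vectors $P_ix_1$, where $|\dot\zeta|=|x_1|$. If $k=1$, require also $\langle\zeta,\dot\zeta\rangle=0$. This leaves a subspace of dimension at least $d+k-2$, on which the second derivative of $\sigma^k$ is at least $q\sigma^{k-1}$. If $x_1=0$, the same bound holds for all $\bar v$. In either case, on this subspace,

$$\ddot N_\delta\ge2\varepsilon(\sigma/\delta)^{k-1}.$$

On the other hand, $|(W_\xi(\xi_n,\tau_n'),1)|=O((\sigma/\delta)^{k-1})$. Since $(\psi^n(0),\lambda^n)$ has a nonzero limit, the numbers $\lambda^n(\sigma/\delta)^{k-1}$ are bounded away from zero. Apply (5.1) on $E=\{\bar v1_{[0,1]}:\bar v\in\mathbb R^l\}$. It shows that *every* vanishing sequence has index at least $d+k-2$.

For $k=1$ the gradients $W_\xi$ are bounded near zero. So every vanishing sequence has $\lambda^0=1$ and index at least $d-1$. For $k=2$ every vanishing sequence has index at least $d$, and the one given by Theorem 2 must have $\lambda^0=0$. Thus the bound $\max\{d-\lambda^0,0\}$ is attained for every $d\ge1$ and both values of $\lambda^0$.

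**Example 3: inequality (2.7) can fail for a uniformly overtaking optimal control.** In $\mathbb R^2$, let $\dot x_1=u$ on $[0,1]\cup[2,3]$. On $(1,2)$ let $\dot x_2=x_1^3$ and $g=|x_1|^3$. For $t>3$ let

$$g=\frac\partial{\partial t}\Big[\phi(t-3)\big(t^{-1}-\sqrt{x_2^2+t^{-2}}\,\big)\Big].$$

All remaining values of $f$ and $g$ are zero. For $T\ge4$,

$$J[u](T)=|x_2(3)|+T^{-1}-\sqrt{x_2(3)^2+T^{-2}}\le1/T,\qquad J[u^0](T)=0.$$

So $u^0$ is uniformly overtaking optimal. At time $3$, the triples $(x_1,x_2,J)=(\pm s,0,0)$ and $(0,\pm s,s)$ are attainable for small $s>0$. Inequality (2.7) would force $\psi_1^0(3)=0$ and $\lambda^0\pm\psi_2^0(3)\le0$. No nontrivial multiplier with $\lambda^0\ge0$ satisfies these conditions.
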